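# The Minimax Regret of Sequential Experimental Design with Data Retention

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a learner that repeatedly chooses which experiments to label and how many recent batches to use for retraining, while the regression model drifts. The learner competes with designs of path length $P$ that reserve weight $\gamma$ for the uniform design, and with retraining windows that change $S$ times. We show that the minimax regret over $T$ rounds is, up to logarithmic factors,

$$\sqrt{(S+1)T}+\min\left\{\gamma^{-1}T^{1/3}P^{2/3},\ T^{2/3}P^{1/3}\right\}.$$

For fixed $\gamma$, the second term improves the $\sqrt{PT}$ term of Si Salem's guarantee. The result also covers unrestricted designs ($\gamma=0$), where the exponents are different. One policy attains the rate without knowing $P$ or $\gamma$.

## 1 Introduction

A predictor deployed under concept drift has two avoidable sources of error. Its labels may be spent on experiments that say little about future queries, which raises its variance. Its training data may also be stale, which raises its bias.

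Si Salem [1] formulated the joint control of these errors as an online problem. Theorem 1 and Corollary 1 of [1] give the regret bound

$$\mathcal O\left(\sqrt{\log(1/\gamma)PT}+\sqrt{ST\log T}+P\right) \tag{1}$$

for a mirror descent policy tuned with $P$, $S$ and $\gamma$. The hidden constant contains a Lipschitz constant of order $\gamma^{-2}$. Unrestricted designs are covered only up to a multiplicative factor in the loss.

Faster rates are known for general curved losses. Baby and Wang [2] obtained $T^{1/3}P^{2/3}$ for exp-concave losses. Later work extended this rate to general convex domains and settled its dependence on the dimension [3, 4, 5, 6]. For bandits, Zhang [7] obtained near-optimal switching regret without knowing the number of switches. The diagonal case of the variance loss also appears in adaptive importance sampling, with static [8] and dynamic [9] comparators.

These results do not determine the regret of the present problem, for three reasons.

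- The prediction error depends on several past designs, so the learner pays for moving. General exp-concave losses do not permit logarithmic regret together with logarithmic movement [10].
- The loss is unbounded near the boundary of the simplex. Even without memory, the bound of [4] has a coefficient of order $\gamma^{-2}$ here.
- The noise in the feedback used to select windows grows with the variance of the learner's own design.

This leaves the following question:

*What is the smallest achievable regret for the joint choice of designs and windows, and how does it change when the comparator may approach the boundary of the simplex?*

We answer it with upper and lower bounds that match in $T$, $P$, $S$ and $\gamma$ up to logarithms. The estimator and the feedback are those of [1].

The policy combines continuous exponential weights [11], fixed share [12], EXP3.S [13] and interleaving for delayed information [14]. Three ideas in the analysis come from earlier work:

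- replacing the comparator by a random sequence that rarely changes [4];
- keeping a negative term in the regret of exponential weights [15];
- measuring movement only in the directions that the loss sees [10].

The new steps concern information matrices. We show that one Jensen gap pays for both the memory of the estimator and the noise in the window feedback. We also give a rank-one rounding of the comparator whose error has the optimal dependence on $\gamma$.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Technical Appendix.

## 2 Problem Formulation

### 2.1 System Model

**Data Collection.** Let $\mathcal X\subset\mathbb R^d$ be a finite pool of experiments and let $\triangle$ be the probability simplex over $\mathcal X$. A design $\pi\in\triangle$ has information matrix $V(\pi)=\sum_x\pi_xxx^\top$. In round $t$, the learner spends a budget $M\ge1$ according to a design $\pi_t$.

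Designs are continuous, as in [1]. The sum $Y_{t,x}$ of the labels collected at $x$ is Gaussian with mean $M\pi_{t,x}x^\top\beta_t$ and variance $M\pi_{t,x}\sigma^2$, where $\beta_t$ is the current model. The latest $K=\tau+1$ batches are retained.

**Model Retraining.** The learner selects a window $k_t\in\{0,\dots,\tau\}$. For a window $k$, write $\operatorname{avg}_s$ for the average over $s=t-k,\dots,t$. Put $V_s=V(\pi_s)$ and $\bar V=\operatorname{avg}_sV_s$. The least-squares estimator is

$$\hat\beta_t=(M\bar V)^{-1}\operatorname{avg}_s\sum_x xY_{s,x}.$$

**Model Deployment.** A query $z_t\in\mathcal Z\subset\mathbb R^d$ arrives with label $y_t\sim\mathcal N(z_t^\top\beta_t,\sigma^2)$. The learner observes $z_t$ and $\xi_t=(y_t-z_t^\top\hat\beta_t)^2$. All noises are independent.

### 2.2 Policies and Performance Metric

**Prediction Error.** Define

$$v_t(A)=z_t^\top A^{-1}z_t,\qquad \lambda_k=\frac{\sigma^2}{M(k+1)},\qquad b_{t,k}=z_t^\top(\operatorname{avg}_s\beta_s-\beta_t).$$

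For given designs, $\hat\beta_t$ has mean $\bar V^{-1}\operatorname{avg}_sV_s\beta_s$ and covariance $\lambda_k\bar V^{-1}$. This gives the following form of [1, Proposition 1].

**Proposition 1.** *The expected prediction error of the design sequence $\boldsymbol\pi$ with window $k$ is*

$$f_t(\boldsymbol\pi,k)=\sigma^2+\lambda_kv_t(\bar V)+(b_{t,k}+\delta_t)^2,\qquad \delta_t=z_t^\top\bar V^{-1}\operatorname{avg}_s(V_s-\bar V)\beta_s. \tag{2}$$

We set $f_t=\infty$ if $\bar V$ is singular. The term $\delta_t$ is the bias caused by changing the design within the window.

**Online Policies.** A policy chooses $(\pi_t,k_t)\in\triangle\times\{0,\dots,\tau\}$, possibly at random, from the decisions, queries and errors of the rounds before $t$.

**Performance Metric.** Let $\pi^\circ$ be the uniform design. For $\gamma\in[0,1/2]$, put $\triangle_\gamma=\gamma\pi^\circ+(1-\gamma)\triangle$. This is the regularized simplex of [1] with parameter $\gamma/(1-\gamma)$.

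The class $\mathcal C(\gamma,P,S)$ consists of the sequences $(\pi^\star_t,k^\star_t)$ such that $\pi_t^\star\in\triangle_\gamma$, $\sum_{t<T}\|\pi^\star_{t+1}-\pi^\star_t\|_1\le P$, and $k_t^\star$ changes at most $S$ times. The regret is

$$\mathfrak R_T(\gamma,P,S)=\mathbb E\sum_{t=K}^Tf_t(\boldsymbol\pi,k_t)-\inf_{\mathcal C(\gamma,P,S)}\sum_{t=K}^Tf_t(\boldsymbol\pi^\star,k_t^\star).$$

## 3 Theoretical Analysis

Assumptions 1–3 in Appendix A fix the environment in advance and introduce a leverage bound $\rho$ and a response bound $B$. The symbols $\lesssim$ and $\mathcal O$ hide factors polynomial in $\rho,B,K,M,\sigma$ and $1/\sigma$. These factors do not depend on $T,P,S$ or $\gamma$, and they depend on the pool only through $\rho$. Define

$$\Psi_T(\gamma,P)=\min\left\{\gamma^{-1}T^{1/3}P^{2/3},\ T^{2/3}P^{1/3}\right\},\qquad \Psi_T(0,P)=T^{2/3}P^{1/3}.$$

### 3.1 Decoupling Designs from Windows

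**Variance Reduction Policy.** This policy has parameters $\kappa\in[\frac1{4T},\frac14]$ and $\epsilon\in[0,\kappa]$. Put $V_\circ=V(\pi^\circ)$, $F=\sigma^2+B^2$, and

$$\mathcal G=\{\kappa,2\kappa,4\kappa,\dots\}\cap(0,\tfrac12],\qquad c=\frac{\lambda_\tau}{2000F},\qquad \eta_g=\frac{cg}{K\rho},\qquad \alpha=\frac{\kappa^3}{\rho T}.$$

Let $\mathcal A_g=V(\triangle_g)$, and let $\nu_g$ be the uniform probability measure on $\mathcal A_g$ within its affine hull. Split the rounds into consecutive blocks $I_1,I_2,\dots$ of length $K$; the last may be shorter.

For each $g\in\mathcal G$, the policy keeps a weight $w_{n,g}$ and a probability measure $\mu_{n,g}$ on $\mathcal A_g$. Initially $w_{1,g}=1/|\mathcal G|$ and $\mu_{1,g}=\nu_g$. Throughout block $n$, it plays a design with information matrix

$$W_n=\epsilon V_\circ+(1-\epsilon)\sum_gw_{n,g}\int A\,d\mu_{n,g}(A).$$

It then forms $\ell_n(A)=\sum_{t\in I_n}v_t(A)$ and computes

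$$m_{n,g}=-\frac1{\eta_g}\ln\int e^{-\eta_g\ell_n}d\mu_{n,g},\qquad m_n=-\frac1{\eta_\kappa}\ln\sum_gw_{n,g}e^{-\eta_\kappa m_{n,g}},$$

$$\mu^+_{n,g}=e^{-\eta_g(\ell_n-m_{n,g})}\mu_{n,g},\qquad w^+_{n,g}=e^{-\eta_\kappa(m_{n,g}-m_n)}w_{n,g},$$

$$\mu_{n+1,g}=(1-\alpha)\mu_{n,g}^++\alpha\nu_g,\qquad w_{n+1,g}=(1-\alpha)w^+_{n,g}+\alpha/|\mathcal G|.$$

The designs are deterministic functions of past queries. For $t\in I_n$, write $\hat v_t=v_t(W_n)$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $P\ln T\le T$. Consider any comparator in $\mathcal C(\gamma,P,S)$ with total loss at most $2\rho\sigma^2T$. The designs $\boldsymbol\pi$ of the variance reduction policy satisfy*

$$\begin{aligned}&\sum_{t=K}^T\big[f_t(\boldsymbol\pi,k_t^\star)-f_t(\boldsymbol\pi^\star,k_t^\star)\big]+\frac{\epsilon\lambda_\tau}{8\rho}\sum_{t=K}^T\hat v_t^2\\ &\qquad\lesssim\big(\epsilon+\kappa\mathbb 1\{\gamma<2\kappa\}\big)T+\frac{(S+1)\ln T}{\kappa}+\Psi_T(\gamma,P\ln T).\end{aligned}$$

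The proof is in Appendix C. Unlike the decoupling in [1, Theorem 1], this bound has no term for the learner's own path length. The second sum on the left will cancel the cost of noisy window feedback.

**Bias Reduction Policy.** Let $p_K,\dots,p_{2K-1}$ be uniform on $\{0,\dots,\tau\}$. In round $t\ge K$, draw $k_t\sim p_t$ and set

$$\hat\xi_{t,k}=\frac{\xi_t\mathbb 1\{k_t=k\}}{p_{t,k}},\qquad p_{t+K,k}=\Big(1-\frac1T\Big)\frac{p_{t,k}e^{-\zeta\hat\xi_{t,k}}}{\sum_jp_{t,j}e^{-\zeta\hat\xi_{t,j}}}+\frac1{KT},$$

where $\zeta=\epsilon\lambda_\tau/(384\rho KF^2)$. Use window $0$ before round $K$. The delay of $K$ rounds makes $k_t$ independent of the labels to which it is applied.

### 3.2 Nested-VBR Policy

The nested variance and bias reduction (Nested-VBR) policy runs the two policies above with

$$\epsilon=\kappa=\tfrac14\min\left\{1,\sqrt{(S+1)\ln T/T}\right\}.$$

**Theorem 2.** *Under Assumptions 1–3, the Nested-VBR policy satisfies, simultaneously for all $\gamma\in[0,1/2]$ and $P\ge0$,*

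$$\mathfrak R_T(\gamma,P,S)\lesssim\sqrt{(S+1)T\ln T}+\min\left\{\frac{T^{1/3}(P\ln T)^{2/3}}{\gamma},\ T^{2/3}(P\ln T)^{1/3}\right\}.$$

For fixed $\gamma>0$, the design term is $o(\sqrt{PT})$ whenever $P=o(T/\ln^4T)$. For example, take $S=1$ and $P=\sqrt T$, and ignore logarithms. Then (1) is $T^{3/4}$, while Theorem 2 gives $T^{2/3}$. The same run has regret $T^{5/6}$ against unrestricted designs.

Using the bandit algorithm of [7] for the windows removes the need to know $S$, at a price in the window term.

**Corollary 1.** *Under Assumptions 1–3, for each $\gamma\in[1/T,1/2]$ there is a policy that satisfies, simultaneously for all $P\ge0$ and $S<T$,*

$$\mathfrak R_T(\gamma,P,S)\lesssim\gamma^{-1}\sqrt{(S+1)T}\,\ln^5T+\Psi_T(\gamma,P\ln T).$$

Both results are proved in Appendix D.

### 3.3 Matching Lower Bound

**Theorem 3.** *Let $\mathcal X=\{e_1,e_2\}$, $\mathcal Z=\{0,e_1,e_2\}$, $\tau\ge1$ and $B^2=8\sigma^2/M$, so that $\rho=2$. Let $T\ge K$, $\gamma\in[0,1/2]$, $P\in[0,T]$ and $0\le S<T$. For every policy there is an environment satisfying Assumptions 1–3 in which*

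$$\mathfrak R_T(\gamma,P,S)\ge\frac{c_0\sigma^2}{MK^2}\left(\sqrt{(S+1)T}+\Psi_T(\gamma,P)\right),$$

*where $c_0>0$ is an absolute constant.*

The proof is in Appendix E. At $\gamma=(P/T)^{1/3}$, we have $\Psi_T(\gamma,P)=\sqrt{PT/\gamma}$. The constant hidden in any bound of the form (1) must therefore grow polynomially in $1/\gamma$.

## 4 Conclusion

Theorems 2 and 3 determine the minimax regret in $T,P,S$ and $\gamma$ up to a factor of order $\ln^{2/3}T$. The design term changes form at $\gamma=(P/T)^{1/3}$. Below this threshold, regularizing the comparator no longer improves the rate.

Three questions remain. The policy uses integrals against mixtures of log-concave densities, and we have not analyzed their computational cost. We have not optimized the dependence on $\rho,B,K,M$ and $\sigma$. Finally, when $S$ is unknown, we attain the minimax rate up to logarithms only for fixed $\gamma>0$.

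# Technical Appendix

## A Formal Assumptions and Definitions

### A.1 Technical Assumptions

**Assumption 1.** *(Oblivious Environment) The sequence $(z_t,\beta_t)_{t\le T}$ is fixed before the interaction.*

**Assumption 2.** *(Bounded Leverage) $V_\circ\succ0$, and $x^\top V_\circ^{-1}x\le\rho$ for all $x\in\mathcal X\cup\mathcal Z$.*

**Assumption 3.** *(Bounded Responses) $|x^\top\beta_t|\le B$ for all $t$ and all $x\in\mathcal X\cup\mathcal Z$.*

Assumptions 2 and 3 follow from the boundedness and invertibility assumptions of [1]. The amount of drift is unrestricted. For the upper bounds, $\sigma>0$, $T\ge\max\{3,K\}$, and the policy knows $T,\rho,B,\sigma,M$ and $\tau$.

Write $\|y\|_A^2=y^\top Ay$. We use the following consequences freely:

- $\rho\ge d$, $\lambda_\tau\le\lambda_k\le\sigma^2$, $c\le1/2000$ and $|b_{t,k}|\le2B$.
- Every information matrix $A$ satisfies $A\preceq\rho V_\circ$ and $\|\beta_t\|_A\le B$.
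- Every $A\in\mathcal A_g$ satisfies $A\succeq gV_\circ$ and $v_t(A)\le\rho/g$.
- $W_n\succeq\kappa V_\circ$.

### A.2 Technical Definitions

Let $\mu_n$ be the law $w_{n,g}\mu_{n,g}(dA)$ of the pair $(g,A)$, and let $\mu_n^+$ be the law $w^+_{n,g}\mu^+_{n,g}(dA)$. Their expectations are denoted by $E_n$ and $E_n^+$. For $t\in I_n$, define

$$u_t=W_n^{-1}z_t,\qquad D_t(A)=\|z_t-Au_t\|^2_{A^{-1}},\qquad J_t=(1-\epsilon)E_nD_t+\epsilon D_t(V_\circ).$$

Put $\hat\ell_n=\sum_{t\in I_n}\hat v_t$ and $\mathcal J_n=\sum_{t\in I_n}J_t$, with $\mathcal J_0=0$.

## B Technical Lemmas

The first lemma identifies $J_t$ as the Jensen gap of $v_t$.

**Lemma 1.** *For $t\in I_n$ and $A\succ0$,*

$$\hat v_t+J_t=(1-\epsilon)E_nv_t+\epsilon v_t(V_\circ)\le\rho/\kappa, \tag{3}$$

$$(v_t(A)-\hat v_t)^2\le v_t(A)D_t(A), \tag{4}$$

$$\epsilon\hat v_t^2\le2\rho J_t+2\epsilon\rho^2. \tag{5}$$

*Proof.* Expanding the square gives

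$$D_t(A)=v_t(A)-2\hat v_t+u_t^\top Au_t. \tag{6}$$

Average (6) and use $u_t^\top W_nu_t=\hat v_t$ to obtain (3). Since $v_t(A)-\hat v_t=z_t^\top A^{-1}(z_t-Au_t)$, Cauchy–Schwarz gives (4). Taking $A=V_\circ$ in (4) gives $\epsilon(\hat v_t-v_t(V_\circ))^2\le\rho J_t$, and (5) follows. ∎

**Lemma 2.** *We have $E_n\ell_n\le m_n+6c\mathcal J_n$. Moreover, $\mu_n^+-\mu_n=\phi\,\mu_n^+$ for a function $\phi(g,A)$ with*

$$|\phi|\le4c,\qquad E_n^+[\phi^2\rho/g]\le192c^2\mathcal J_n/K.$$

*Proof.* Let $Z$ be a random variable with $0\le\eta Z\le1$, and put $m=-\eta^{-1}\ln Ee^{-\eta Z}$. For every real $a$,

$$0\le EZ-m\le\eta\operatorname{Var}Z,\qquad E(Z-m)^2\le2\operatorname{Var}Z,\qquad (m-a)^2\le2E(Z-a)^2. \tag{7}$$

The first claim follows from Jensen's inequality and from $e^{-x}\le1-x+x^2$ at $x=\eta(Z-EZ)\in[-1,1]$. It implies $(EZ-m)^2\le\operatorname{Var}Z$, which gives the other two.

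Put $Q=E_n[\eta_g(\ell_n(A)-\hat\ell_n)^2]$. By (4) and Cauchy–Schwarz over the block,

$$Q\le E_n\Big[\eta_g\frac{K\rho}{g}\sum_{t\in I_n}D_t(A)\Big]\le2c\mathcal J_n.$$

Both $\eta_g\ell_n(A)$ and $\eta_\kappa m_{n,g}$ lie in $[0,c]$, so (7) applies at both levels of the policy. We have

$$\sum_gw_{n,g}\eta_g\operatorname{Var}_{\mu_{n,g}}\ell_n\le Q,\qquad \eta_\kappa\operatorname{Var}_{w_n}m_{n,g}\le\eta_\kappa\sum_gw_{n,g}(m_{n,g}-\hat\ell_n)^2\le2Q. \tag{8}$$

The last step uses the third claim of (7) and $\eta_\kappa\le\eta_g$. Applying the first claim of (7) at both levels gives $E_n\ell_n-m_n\le3Q\le6c\mathcal J_n$.

Next, $\mu_n^+=e^{-Y}\mu_n$, where

$$Y=\eta_g(\ell_n(A)-m_{n,g})+\eta_\kappa(m_{n,g}-m_n),\qquad |Y|\le2c.$$

Thus $\phi=1-e^Y$, $|\phi|\le2|Y|$ and $\mu_n^+\le2\mu_n$. The second claim of (7) and (8) give $E_n[Y^2/\eta_g]\le4Q+8Q$. Since $\rho/g=c/(K\eta_g)$,

$$E_n^+[\phi^2\rho/g]\le\frac{8c}{K}\cdot12Q\le\frac{192c^2\mathcal J_n}{K}.\qquad∎$$

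The next lemma bounds the effect of the learner's movement by a fraction of the Jensen gaps.

**Lemma 3.** *Let $t\ge K$ lie in $I_{n+1}$, and put $\Gamma_t=J_t+\mathcal J_n/K$. For every window $k$,*

$$f_t(\boldsymbol\pi,k)\le\sigma^2+\lambda_k\hat v_t+b_{t,k}^2+\frac{\lambda_\tau}8\Gamma_t+\mathcal O(1/T), \tag{9}$$

$$f_t(\boldsymbol\pi,k)\le4F(1+\hat v_t). \tag{10}$$

*Proof.* If $n=0$, all matrices in the window coincide and both claims follow from (2). Let $n\ge1$. The window contains only the matrices $W=W_{n+1}$ and $W_n$. Let $\theta$ be the fraction of its rounds that lie in $I_n$. We drop the subscript $t$.

**Part 1: removing the sharing step.** Take $\phi$ from Lemma 2. Write $\langle\cdot\rangle=(1-\epsilon)E_n^+[\cdot]$ and $H=\langle\phi A\rangle$. Since $\mu_{n+1}\ge(1-\alpha)^2\mu_n^+$,

$$\langle A\rangle\preceq2W,\qquad\langle D\rangle\le2J,\qquad \pm H\preceq8cW. \tag{11}$$

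The total variation distance between $\mu_{n+1}$ and $\mu_n^+$ is at most $2\alpha$. As $W_n+H=\epsilon V_\circ+\langle A\rangle$,

$$\pm(W-H-W_n)\preceq2\alpha\rho V_\circ=(2\kappa^3/T)V_\circ. \tag{12}$$

In particular, $W_n\succeq(1-8c-2\kappa^2/T)W\succeq W/2$, so $v(\bar V)\le2\hat v$. With $\bar u=\bar V^{-1}z$, the bias satisfies

$$|b_{t,k}+\delta|=|\operatorname{avg}_s\bar u^\top V_s\beta_s-z^\top\beta_t|\le B\operatorname{avg}_s\|\bar u\|_{V_s}+B\le B\sqrt{v(\bar V)}+B.$$

Substituting in (2) proves (10).

To prove (9), we replace $W_n$ by $W-H$ in formula (2). In coordinates where $V_\circ=I$, we have $\|z\|_2\le\sqrt\rho$ and $\|\beta_s\|_2\le B$. Along the segment from $W_n$ to $W-H$, all the matrices $V_s$ and $\bar V$ have eigenvalues in $[\kappa/2,2\rho]$. Hence $\delta=\mathcal O(\kappa^{-1})$, and both $v(\bar V)$ and $\delta$ are $\mathcal O(\kappa^{-2})$-Lipschitz in operator norm. Formula (2) is therefore $\mathcal O(\kappa^{-3})$-Lipschitz. By (12), the replacement changes it by $\mathcal O(1/T)$.

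From now on, $\bar V$, $\bar u$ and $\delta$ refer to the replaced matrices. Thus $\bar V=W-\theta H$ and $\langle A\rangle\preceq4\bar V$.

**Part 2: the variance.** Let $r=Hu$. Since $\langle\phi\rangle=0$, we have $r=\langle\phi(Au-z)\rangle$. Cauchy–Schwarz and (11) give, for every vector $y$,

$$|y^\top r|\le\sqrt{2J\langle\phi^2\|y\|_A^2\rangle},\qquad\text{and hence}\qquad\|r\|_{\bar V^{-1}}\le8c\sqrt{2J}. \tag{13}$$

Lemma 2 gives

$$\sqrt{2J\langle\phi^2\rangle}\le\sqrt{2J\langle\phi^2\rho/g\rangle}\le20c\Gamma. \tag{14}$$

By (6) and $\langle\phi\rangle=0$, we have $u^\top r=\langle\phi D\rangle-\langle\phi(v(A)-\hat v)\rangle$. The first term is at most $8cJ$ in absolute value. By (4), (11) and (14), the second is at most $20c\Gamma$ in absolute value.

Since $\bar Vu=z-\theta r$, we have $\bar u=u+\theta\bar V^{-1}r$. Consequently,

$$v(\bar V)=\hat v+\theta u^\top r+\theta^2\|r\|^2_{\bar V^{-1}}\le\hat v+28c\Gamma+128c^2J\le\hat v+36c\Gamma.$$

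**Part 3: the bias.** We have $V_s-\bar V=a_sH$ with $a_s\in\{\theta,\theta-1\}$. The vector $q=\operatorname{avg}_sa_s\beta_s$ satisfies $\|q\|_A\le B$ for every information matrix $A$, and

$$\delta=\bar u^\top Hq=r^\top q+\theta r^\top\bar V^{-1}Hq.$$

For every $y$,

$$|y^\top Hq|\le B\langle|\phi|\,\|y\|_A\rangle\le2B\langle\phi^2\rangle^{1/2}\|y\|_{\bar V}.$$

Combining this with (13) gives $|\delta|\le(1+16c)B\sqrt{2J\langle\phi^2\rangle}$. By (14), $|\delta|\le40cB\Gamma$. Since $|\phi|\le4c$, also $\delta^2\le128c^2B^2J\le8cB^2\Gamma$. Therefore

$$(b_{t,k}+\delta)^2\le b_{t,k}^2+4B|\delta|+\delta^2\le b_{t,k}^2+168cB^2\Gamma.$$

Finally, $c(36\lambda_k+168B^2)\le168cF\le\lambda_\tau/8$, which proves (9). ∎

**Lemma 4.** *Let $I$ be an interval of rounds and let $g\in\mathcal G$. If a sequence $(A_t)_{t\in I}$ in $\mathcal A_g$ changes $N$ times, then*

$$\sum_{t\in I}\Big(\hat v_t+\frac12J_t-v_t(A_t)\Big)\lesssim\epsilon|I|+\Big(\frac1\kappa+\frac Ng\Big)\ln T.$$

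*Proof.* Fewer than $2K$ rounds of $I$ lie outside the blocks contained in $I$. By (3), each contributes at most $\rho/\kappa$. For a block contained in $I$, (3) and Lemma 2 give

$$\hat\ell_n+\tfrac12\mathcal J_n\le m_n+\epsilon\rho|I_n|.$$

Every weight $w_{n,g}$ lies in $[\alpha/|\mathcal G|,1]$, and $(1-\alpha)^T\ge1/2$. Iterating $w_{n+1,g}\ge(1-\alpha)w_{n,g}^+$ over these blocks gives

$$\sum_n(m_n-m_{n,g})\le\eta_\kappa^{-1}\ln(2|\mathcal G|/\alpha)\lesssim\kappa^{-1}\ln T.$$

The sequence $A_t$ is nonconstant on at most $N$ blocks, and each has $m_{n,g}\le K\rho/g$. The other blocks form at most $N+1$ runs, on each of which $A_t$ equals some fixed $A$. At the start of a run, $\mu_{n,g}\ge\alpha\nu_g$. Iterating over the run gives

$$1\ge\frac\alpha2\int\exp\Big(\eta_g\sum_n\big(m_{n,g}-\ell_n(A')\big)\Big)\,\nu_g(dA').$$

Restrict the integral to $(1-1/T)A+(1/T)\mathcal A_g$, which has measure at least $T^{-d^2}$. On this set, convexity gives $v_t(A')\le v_t(A)+\rho/(gT)$. Hence

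$$\sum_n\big(m_{n,g}-\ell_n(A)\big)\le\frac{\ln(2/\alpha)+d^2\ln T}{\eta_g}+\frac\rho g\lesssim\frac{\ln T}g.$$

Add these bounds and use $g\ge\kappa$. ∎

The following rounding is inspired by [4]. It randomizes a single experiment and slightly increases that experiment's weight to offset the convexity of the matrix inverse.

**Lemma 5.** *Let $0<g\le1/2$ and $0<h\le g/(2\rho)$. For any sequence $\pi_t\in\triangle_g$ of $\ell_1$ path length $Q$, there are random matrices $A_t\in\mathcal A_{g/2}$ that change at most $2Q/h$ times in expectation and satisfy*

$$\mathbb EA_t^{-1}\preceq(1+2\rho h^2/g)\,V(\pi_t)^{-1}.$$

*Proof.* Split the rounds greedily into maximal runs of internal path length at most $h$. There are at most $Q/h$ boundaries between runs.

Within a run, the vectors $\pi_t-g\pi^\circ$ are nonnegative and have mass $1-g$. Their coordinatewise minimum has mass at least $1-g-h$. Scale it down to a vector $a$ of exactly this mass. Then

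$$\pi_t=g\pi^\circ+a+hr_t,\qquad r_t\in\triangle.$$

Draw experiments $X_t\sim r_t$, coupling consecutive draws maximally. Within a run, $\Pr(X_{t+1}\ne X_t)=\|\pi_{t+1}-\pi_t\|_1/(2h)$.

Put $G=gV_\circ+V(a)$ and $h'=h/(1-h\rho/g)$, so that $0\le h'-h\le2\rho h^2/g\le1$. Define

$$A_t=\frac{G+h'X_tX_t^\top}{1+h'-h}\in\mathcal A_{g/2}.$$

The expected number of changes is at most $Q/h+Q/(2h)$.

For $x\in\mathcal X$, we have $x^\top G^{-1}x\le\rho/g$. Also $h'/(1+h'\rho/g)=h$. The Sherman–Morrison formula therefore gives

$$(G+h'xx^\top)^{-1}\preceq G^{-1}-hG^{-1}xx^\top G^{-1}.$$

Take expectations and use $I-C\preceq(I+C)^{-1}$ for $C\succeq0$:

$$\mathbb E(G+h'X_tX_t^\top)^{-1}\preceq G^{-1}-hG^{-1}V(r_t)G^{-1}\preceq(G+hV(r_t))^{-1}=V(\pi_t)^{-1}.$$

Multiplying by $1+h'-h$ completes the proof. ∎

**Lemma 6.** *Consider a comparator as in Theorem 1. Let $\bar\pi_t$ be its average design over the window $k_t^\star$, let $U_t=V(\bar\pi_t)$, and let $\delta_t^\star$ be its term $\delta_t$ in (2). Then*

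$$\sum_{t=K}^Tv_t(U_t)\lesssim T,\qquad\sum_{t=K}^T|\delta_t^\star|\lesssim\Psi_T(\gamma,P).$$

*Proof.* The first bound follows from $\lambda_\tau\sum_tv_t(U_t)\le2\rho\sigma^2T$.

Fix $t$, and put $u=U_t^{-1}z_t$ and $a_x=\operatorname{avg}_s|\pi^\star_{s,x}-\bar\pi_{t,x}|$. Then

$$a_x\le2\bar\pi_{t,x},\qquad\sum_xa_x\le Q_t:=\sum_{s=t-\tau}^{t-1}\|\pi^\star_{s+1}-\pi^\star_s\|_1,\qquad|\delta_t^\star|\le B\sum_xa_x|x^\top u|.$$

Cauchy–Schwarz gives $|\delta_t^\star|\le B\sqrt{2Q_tv_t(U_t)}$. If $\gamma>0$, then $|x^\top u|\le\rho/\gamma$, so also $|\delta_t^\star|\le B\rho Q_t/\gamma$. Since $\sum_tQ_t\le KP$,

$$\sum_t|\delta_t^\star|\lesssim\min\{P/\gamma,\sqrt{PT}\}\le\Psi_T(\gamma,P),$$

where the last step uses $P\le T$. ∎

**Lemma 7.** *Let $\epsilon>0$. For every window sequence $k_t^\star$ with at most $S$ changes, the bias reduction policy satisfies*

$$\mathbb E\sum_{t=K}^T\big[f_t(\boldsymbol\pi,k_t)-f_t(\boldsymbol\pi,k_t^\star)\big]\le\frac{K(S+1)\ln(4KT)}\zeta+\frac{\epsilon\lambda_\tau}{8\rho}\sum_{t=K}^T(1+\hat v_t^2).$$

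*Proof.* Let $\xi_{t,k}$ be the squared error that window $k$ would produce. The designs are deterministic, and $\xi_{t,k}$ involves only noise from the rounds after $t-K$. It is therefore independent of $(p_t,k_t)$. It is the square of a Gaussian variable, so $\mathbb E\xi_{t,k}=f_t(\boldsymbol\pi,k)$ and $\mathbb E\xi_{t,k}^2\le3f_t(\boldsymbol\pi,k)^2$. By (10),

$$\mathbb E[\hat\xi_{t,k}\mid p_t]=f_t(\boldsymbol\pi,k),\qquad\mathbb E\sum_kp_{t,k}\hat\xi_{t,k}^2\le96KF^2(1+\hat v_t^2).$$

Let $Z_t=\sum_jp_{t,j}e^{-\zeta\hat\xi_{t,j}}$. The estimates are nonnegative, so

$$\ln Z_t\le-\zeta\sum_jp_{t,j}\hat\xi_{t,j}+\frac{\zeta^2}2\sum_jp_{t,j}\hat\xi_{t,j}^2.$$

Consider the rounds of one residue class modulo $K$ within an interval where $k_t^\star=k$. We have $1/(KT)\le p_{t,k}\le1$ and $(1-1/T)^T\ge1/4$. Telescoping $\ln p_{t,k}$ over these rounds gives

$$\sum_t\big(-\ln Z_t-\zeta\hat\xi_{t,k}\big)\le\ln(4KT).$$

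Sum over the at most $K(S+1)$ such sets of rounds, divide by $\zeta$ and take expectations. The claim follows from $48\zeta KF^2=\epsilon\lambda_\tau/(8\rho)$. ∎

## C Proof of Theorem 1

*Proof.* We may assume $P>0$, since the case $P=0$ follows by letting $P\downarrow0$. Sums run over $K\le t\le T$. Write $\lambda_t^\star=\lambda_{k_t^\star}$ and $b_t=b_{t,k_t^\star}$. Set

$$\vartheta=\frac12\Big(\frac{P\ln T}T\Big)^{1/3},\qquad g=\max\{\gamma,2\kappa,\vartheta\}\le\frac12,\qquad h=\frac\vartheta{2\rho}.$$

Then

$$T\vartheta^2/g\le T\vartheta^2/\max\{\gamma,\vartheta\}\le\Psi_T(\gamma,P\ln T). \tag{15}$$

**Part 1: rounding the comparator.** Let $\varepsilon'=0$ if $g=\gamma$, and $\varepsilon'=g$ otherwise. Then

$$\varepsilon'\le2\kappa\mathbb 1\{\gamma<2\kappa\}+\vartheta^2/g. \tag{16}$$

With $\bar\pi_t$ and $U_t$ from Lemma 6, the design $\pi_t'=(1-\varepsilon')\bar\pi_t+\varepsilon'\pi^\circ$ lies in $\triangle_g$ and satisfies $V(\pi_t')\succeq(1-\varepsilon')U_t$.

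Split the rounds into the at most $S+1$ intervals on which $k_t^\star$ is constant. Within an interval with window $k$, we have $\bar\pi_{t+1}-\bar\pi_t=(\pi^\star_{t+1}-\pi^\star_{t-k})/(k+1)$. The path lengths of $\pi'$ within these intervals therefore sum to at most $KP$.

Apply Lemma 5 on each interval. This gives matrices $A_t\in\mathcal A_{g/2}$, with $N$ changes in total within the intervals, such that

$$\mathbb EN\le\frac{2KP}h\lesssim\frac{T\vartheta^2}{\ln T},\qquad\mathbb Ev_t(A_t)\le\Big(1+\frac{2\vartheta^2}g+2\varepsilon'\Big)v_t(U_t).$$

**Part 2: tracking the rounded comparator.** Since $g/2\ge\kappa$, there is $g'\in\mathcal G\cap(g/4,g/2]$, and $\mathcal A_{g/2}\subseteq\mathcal A_{g'}$. Apply Lemma 4 at level $g'$ on each interval, and multiply by the value of $\lambda_t^\star$ on that interval. Sum the results and take expectations over the rounding. Since $\sum v_t(U_t)\lesssim T$,

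$$\sum\lambda_t^\star\big(\hat v_t-v_t(U_t)\big)+\frac{\lambda_\tau}2\sum J_t\lesssim(\epsilon+\varepsilon')T+\frac{(S+1)\ln T}\kappa+\frac{T\vartheta^2}g. \tag{17}$$

**Part 3: restoring the memory.** By (3), $\sum\Gamma_t\le2\sum J_t+K\rho/\kappa$, where the last term accounts for the rounds before $K$. Summing (9) gives

$$\sum f_t(\boldsymbol\pi,k_t^\star)\le\sum\big(\sigma^2+\lambda_t^\star\hat v_t+b_t^2\big)+\frac{\lambda_\tau}4\sum J_t+\mathcal O(1/\kappa).$$

For the comparator, (2) gives

$$f_t(\boldsymbol\pi^\star,k_t^\star)\ge\sigma^2+\lambda_t^\star v_t(U_t)+b_t^2-4B|\delta_t^\star|.$$

Combine these two inequalities with (15)–(17) and Lemma 6. They show that

$$\sum\big[f_t(\boldsymbol\pi,k_t^\star)-f_t(\boldsymbol\pi^\star,k_t^\star)\big]+\frac{\lambda_\tau}4\sum J_t$$

obeys the bound in the theorem. Finally, (5) gives

$$\frac{\epsilon\lambda_\tau}{8\rho}\sum\hat v_t^2\le\frac{\lambda_\tau}4\sum J_t+\mathcal O(\epsilon T).\qquad∎$$

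## D Proofs of Theorem 2 and Corollary 1

Both proofs use two reductions.

First, the uniform design with window $0$ belongs to every comparator class. It has no bias, and its total loss is at most $2\rho\sigma^2T$. The infimum in the regret can therefore be restricted to comparators that meet the loss condition of Theorem 1.

Second, if $P\ln T>T$, then $\Psi_T(\gamma,P\ln T)\ge T$. Losses are nonnegative, so $\mathfrak R_T(\gamma,P,S)\le\mathfrak R_T(\gamma,0,S)+2\rho\sigma^2T$. It thus suffices to treat $P\ln T\le T$.

*Proof of Theorem 2.* Add Theorem 1 and Lemma 7. The sums of $\hat v_t^2$ cancel. With $\epsilon=\kappa$, this gives

$$\mathfrak R_T(\gamma,P,S)\lesssim\kappa T+\frac{(S+1)\ln T}\kappa+\Psi_T(\gamma,P\ln T).$$

If $(S+1)\ln T\le T$, the choice of $\kappa$ proves the claim. Otherwise $\kappa=1/4$, and (3) and (10) bound the learner's whole loss by $\mathcal O(T)$. This suffices because $T\le\sqrt{(S+1)T\ln T}$. ∎

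*Proof of Corollary 1.* The main theorem of [7] states the following. For $T>K\ge2$, there is a $K$-armed bandit algorithm that, for every fixed loss table in $[0,1]^{T\times K}$ and every $S<T$, has expected regret at most a universal constant times $\sqrt{(S+1)KT}\ln^4T$ against every arm sequence with at most $S$ changes. The algorithm does not use $S$.

Run the variance reduction policy with $\kappa=\gamma/2$ and $\epsilon=0$. Theorem 1 bounds the design part of the regret by a constant times

$$\gamma^{-1}(S+1)\ln T+\Psi_T(\gamma,P\ln T).$$

By (3) and (10), $f_t(\boldsymbol\pi,k)\le\bar f:=4F(1+\rho/\kappa)\lesssim1/\gamma$. The window part is zero if $K=1$ and at most $\bar f$ if $T=K$, so assume $T>K\ge2$.

Put $R=2\bar f(1+4\ln T)$. The error $\xi_{t,k}$ from Lemma 7 is at most $2\bar f(1+Z^2)$ for a standard Gaussian $Z$. Hence $\Pr(\xi_{t,k}>R)\le2/T^2$, and Cauchy–Schwarz gives $\mathbb E(\xi_{t,k}-R)_+\le3\bar f/T$.

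On each residue class modulo $K$, run a copy of the algorithm of [7] with losses $\min\{\xi_{t,k}/R,1\}$, padded with zeros to horizon $T$. As in Lemma 7, $\mathbb E\xi_{t,k_t}=\mathbb Ef_t(\boldsymbol\pi,k_t)$. Window choices affect neither designs nor labels. Conditionally on all the noise, each copy therefore faces a fixed table. The window part of the regret is at most

$$\mathcal O\big(R\sqrt{(S+1)T}\ln^4T\big)+3K\bar f.$$

Add the two parts and use $S+1\le\sqrt{(S+1)T}$. ∎

## E Proof of Theorem 3

*Proof.* We construct two distributions over environments, one for each term. In each case, some fixed environment has regret at least the average. The larger of the two bounds is at least half their sum.

On rounds with $z_t=0$, our comparators lose exactly $\sigma^2$ and the learner loses at least $\sigma^2$. Leftover rounds receive the query $0$, and the comparator does not move during them.

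**Part 1: the design term.** Assume $P>0$, and take $\beta_t=0$ for all $t$. Set

$$L=\min\{\lceil(T/P)^{2/3}\rceil,\,T-\tau\},\qquad h=\frac1{32\sqrt L},\qquad g=\max\{\gamma/2,h\}\le\frac14.$$

Put $a_0=g$, $a_1=g+h$ and $q(a)=a^2/(a^2+(1-a)^2)$.

Form $\lfloor T/(L+\tau)\rfloor$ epochs. Each has $\tau$ rounds with query $0$, followed by $L$ active rounds. There are at least $T/(2K)$ active rounds. For each epoch, draw an independent fair bit $j$. Its active queries are independent and equal $e_2$ with probability $q(a_j)$ and $e_1$ otherwise.

Throughout the epoch, the comparator uses window $\tau$ and design $(1-a_j,a_j)\in\triangle_\gamma$. If there is one epoch, its path length is zero. Otherwise $L\ge(T/P)^{2/3}$, and its path length is at most $2hT/L\le P$.

Fix an active round. Let $(1-y,y)$ be the learner's average design over the full window $\tau$. It is determined before the query. A shorter window can only increase the variance. Given $j$ and the past, the expected excess loss is therefore at least

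$$\lambda_\tau\left[\frac{q(a_j)}y+\frac{1-q(a_j)}{1-y}-\frac1{a_j^2+(1-a_j)^2}\right]=\frac{\lambda_\tau(y-a_j)^2}{(a_j^2+(1-a_j)^2)\,y(1-y)}\ge\lambda_\tau\frac{(y-a_j)^2}y.$$

For every $y$,

$$\frac{(y-a_0)^2+(y-a_1)^2}y\ge\frac{h^2}{8g}. \tag{18}$$

For $y\le4g$, this holds because the numerator is at least $h^2/2$. For $y>4g$, it holds because $(y-g)^2/y\ge g\ge h^2/g$.

Since $q'(a)\le8a$, we have $q(a_1)-q(a_0)\le16gh$. Also $q(a_0)(1-q(a_0))\ge g^2/2$. The Kullback–Leibler divergence per query is at most the $\chi^2$ divergence, which is at most $512h^2$. Over one epoch, it is at most $1/2$.

The bit $j$ affects the observations only through these queries. By Pinsker's inequality, the two conditional laws of $y$ have total variation distance at most $1/2$. Averaging over $j$ and using (18), each active round contributes at least $\lambda_\tau h^2/(32g)$.

Finally, $h\ge(P/T)^{1/3}/46$, and $h^2/g=\min\{2h^2/\gamma,h\}$. The average regret is thus at least

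$$\frac{\sigma^2}{64MK^2}\cdot\frac{Th^2}g\ge\frac{\sigma^2}{64\cdot46^2\,MK^2}\,\Psi_T(\gamma,P).$$

**Part 2: the window term.** Form $N=\lfloor T/K\rfloor$ groups of $K$ rounds. In the first $\tau$ rounds of a group, both the query and the model are zero. In its last round $t$, draw $z_t$ uniformly from $\{e_1,e_2\}$ and set $\beta_t=\chi B(1,1)^\top$, where $\chi$ is an independent fair bit.

Suppose the learner uses window $k$ in that round. Put $n_i=\sum_{s=t-k}^t\pi_{s,i}$ and $o_i=n_i-\pi_{t,i}$. These choices are independent of $(z_t,\chi)$, and they satisfy $n_1+n_2=k+1$ and $o_1+o_2=k$. We may assume $n_1,n_2>0$, since the loss is otherwise infinite. As $B^2=8\lambda_0$, the learner's expected loss above $\sigma^2$ is

$$\frac{\lambda_0}2\sum_{i=1}^2\Big(\frac1{n_i}+\frac{4o_i^2}{n_i^2}\Big).$$

Let $p=2n_1n_2/(k+1)^2\le1/2$. Cauchy–Schwarz gives $\sum_io_i^2/n_i^2\ge k^2/\sum_in_i^2$, so

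$$\sum_{i=1}^2\Big(\frac1{n_i}+\frac{4o_i^2}{n_i^2}\Big)\ge\frac2{(k+1)p}+\frac{4k^2}{(k+1)^2(1-p)}.$$

For $k=0$, the right side is $2/p\ge4$. For $k\ge1$, Cauchy–Schwarz bounds it below by

$$\left(\sqrt{\frac2{k+1}}+\frac{2k}{k+1}\right)^2\ge4.$$

The learner's expected loss above $\sigma^2$ is therefore at least $2\lambda_0$ per group.

With the uniform design, the loss above $\sigma^2$ is $2\lambda_0$ for window $0$ and $2\lambda_0+\lambda_0(2\chi-1)$ for window $1$. Form $s=\min\{S+1,N\}$ epochs of $L'=\lfloor N/s\rfloor$ groups, treating any remaining groups as leftover rounds. In each epoch, let the comparator use the better of these two windows. This comparator belongs to $\mathcal C(\gamma,0,S)$.

By Khintchine's inequality, the positive part of a sum of $L'$ independent signs has expectation at least $\sqrt{L'/8}$. We have $L'\ge N/(2s)$, $N\ge T/(2K)$ and $s\ge(S+1)/(2K)$. The average regret is thus at least

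$$\lambda_0s\sqrt{L'/8}\ge\frac{\lambda_0}4\sqrt{sN}\ge\frac{\sigma^2}{8MK}\sqrt{(S+1)T}.\qquad∎$$
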